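# An Approximation Scheme for Capacity Investment with Demand Learning and Managerial Hurdles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that learns its demand type from uncensored observations while adjusting a single capacity. Each adjustment raises the unit cost of the next one by a constant. There may also be a fixed cost and a cap on the number of adjustments. Qi, Ahn and Sinha (2017) introduced this model of managerial hurdles, described it as intractable, and analyzed two extreme cases. We give an approximation scheme for the general model. Performance is measured by regret, the expected loss against a firm that knows the demand type. When demand is stationary, or has a fixed number of stationary phases, our policy has at most $1+\varepsilon$ times the regret of the optimal Bayesian policy, plus a fraction $\delta$ of the problem's cost scale. For fixed $\varepsilon$, it runs in time polynomial in the horizon, the number of demand types, the number of capacity levels, and $1/\delta$. The guarantee holds for every prior and every size of hurdle. We also show that, in this setting, a fixed calendar of logarithmically many reviews raises the optimal regret by a factor of at most $1+\varepsilon$. For life cycles in which demand stochastically rises and then falls, we obtain an additive approximation scheme.

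*Subject classifications:* capacity investment; Bayesian learning; limited adjustments; approximation algorithms.

## 1. Introduction

A firm that launches a product has to commit capacity before it knows its market. Sales gradually reveal the market, but acting on that information is expensive. Equipment is resold at a loss, and each request to revise the plan is harder to approve than the last. An adjustment today therefore makes it more costly to respond to what the firm learns tomorrow.

Qi, Ahn and Sinha (2017) formalize this trade-off in a Bayesian model in which the unit adjustment cost grows with the number of past adjustments. They regard the general model as intractable and study its two extremes: a single adjustment, and unlimited adjustments at constant unit cost. Even there, the dynamic program carries a belief with one coordinate per demand type. They therefore propose heuristics whose relative loss against a deterministic bound is $O(n^{-1/3})$ as the market size $n$ grows.

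These results leave the firm's own question open. Given its prior, its horizon and its hurdles, can it compute a policy that is nearly as good as the best one? A rate bound does not answer this, because the best policy may lose far less than the bound allows. An approximation of total cost is not enough either. Over a long horizon most of that cost is unavoidable, and even a poor learning policy comes close to it. The part that depends on learning well is the *regret*, the expected cost in excess of that of a firm that knows the demand type.

We show that the optimal regret itself can be approximated. Suppose that demand is uncensored and has a fixed number of stationary phases. For each fixed $\varepsilon>0$, we construct a randomized policy with

$$\text{regret}\ \le\ (1+\varepsilon)\times\text{optimal regret}\ +\ \delta\times\text{cost scale}.$$

Its running time is polynomial in the horizon $T$, the number of types $I$, the number of capacity levels $M$, and $1/\delta$ (Theorem 1). We need no conjugate prior, ordering of types, or smoothness of demand. The model allows leadtimes, salvage values, a fixed cost, and any cap on the number of adjustments.

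The argument has three parts. First, a fixed calendar with $O(\varepsilon^{-1}\log T)$ reviews per phase loses a factor of at most $1+\varepsilon$ in regret. For example, under stationary demand, reviewing only in periods $1,3,7,15,\dots$ and $T$ at most doubles the optimal regret, whatever the prior and the hurdles.

Second, the choice of capacity can be restricted to short menus. The restriction matters because our simulation bound pays a power of the logarithm of the number of alternatives at each stage. With all $M$ levels available, it would give $T^{O(\log\log M)}$, which is not polynomial. Simple rounding is unsafe, because a small error may be held for a long time and correcting it raises the hurdle. We show that a firm that adjusts rarely can afford to choose among all levels, while a firm that adjusts often can afford a few corrections. This is the main step of the paper.

Third, multilevel simulation solves the restricted problem without discretizing beliefs.

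The degree of the polynomial is large. Our contribution concerns what can be computed in principle, and we report no numerical study.

Section 2 reviews the literature. Section 3 presents the model and the main theorem. Section 4 studies review calendars, and Section 5 constructs the menus and the policy. Section 6 gives extensions, including one to product life cycles, and Section 7 concludes. Proofs are in the supplement that follows the references.

## 2. Literature Review

The closest work is Qi et al. (2017), from which we take the model. They show that the optimal decision can be non-monotone in the belief when there is one adjustment. With unlimited adjustments at constant unit cost they obtain a control band, as in Eberly and Van Mieghem (1997). Ye and Duenyas (2007) study the more complicated structure that arises with fixed costs. These results describe optimal policies but do not compute them efficiently when there are many demand types. Beliefs can be compressed when all types belong to a low-dimensional exponential family (Wang 2015), an assumption we do not make.

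A second stream derives regret rates for learning with few changes of action (Perchet et al. 2016, Cheung et al. 2017, Chen et al. 2020). Geometrically spaced decisions are a standard device there, and they also appear in the multi-step heuristic of Qi et al. Under curvature and information conditions, Nguyen (2026) shows that deterministic checkpoints attain the same orders of Bayesian excess loss as adaptive timing, subject to finite expected lifetime adjustment cost. Our comparison is with the optimal policy on the same finite instance.

A third stream gives constant-factor guarantees. Examples include inventory control with correlated demand (Levi et al. 2007, Shi et al. 2014), capacity provisioning with linear switching costs (Lin et al. 2013, Bansal et al. 2015), and buying information before a single decision (Ma and Tzamos 2023). These guarantees concern total cost, and the models have no rising hurdle. Our construction moves capacity only part of the way toward a target, in the spirit of the lazy provisioning of Lin et al. Its variable step size resembles adaptive quantization (Jayant 1973).

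Methodologically, we use simulation methods that avoid enumerating states. Sparse sampling (Kearns et al. 2002) is exponential in the number of stages. Chen and Goldberg (2018) give an additive approximation scheme for optimal stopping. Our estimator is a finite-horizon form of the multilevel recursion of Beck et al. (2023), which builds on multilevel Monte Carlo (Giles 2008). Syed and Wang (2023) and Şen et al. (2026) give related nested estimators. We do not claim the estimator as new. What is new is the reduction of the capacity problem to one on which such an estimator runs in polynomial time, with a relative error in regret. To our knowledge, no guarantee of this kind was known for the hurdle model.

## 3. General Model

In each period $t=1,\dots,T$, where $T\ge2$, the firm chooses a capacity position $x_t$ from a set $X\subset\mathbb R_+$ of $M$ levels. The initial position is $x_0\in X$. The demand type $\Theta$ is drawn from a known prior on $I$ types. Given $\Theta$, the nonnegative demands $D_1,D_2,\dots$ are independent with known distributions. When choosing $x_t$, the firm has observed $D_1,\dots,D_{t-1}$, whatever its past capacity. Policies may randomize.

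A position takes effect after a leadtime of $l\ge0$ periods. With overhead cost $c_0$ and outsourcing cost $c_1$, its expected operating cost is

$$g_t(x,\theta)=c_0x+c_1E\big[(D_{t+l}-x)^+\mid\Theta=\theta\big].\tag{1}$$

Revenue does not depend on the policy and is omitted. The main theorem uses only the following properties of $g_t$.

**Assumption 1 (Phases).** Each $g_t(\cdot,\theta)$ is convex and takes values in $[0,\bar g]$ on $X$, with $\bar g>0$. The horizon is divided into $P$ intervals, called phases, and $g_t$ equals a fixed function $g^p$ throughout phase $p$. The last phase consists of period $T$ alone.

The last requirement is a convention that accommodates salvage at the end of the horizon. Stationary demand corresponds to $P=2$.

The firm may adjust its position at most $K\ge1$ times. The $k$th adjustment costs $f$, plus $c_a+(k-1)\Delta$ per unit added, or $\gamma_a+(k-1)\Delta$ per unit removed. Here $f,\Delta,c_a\ge0$ and $c_a+\gamma_a\ge0$. The parameter $\Delta$ is the managerial hurdle, and a negative $\gamma_a$ is a salvage value. The general model of Qi et al. has $f=0$ and $K=T$. Their single and multiple adjustment scenarios correspond to $K=1$ and $\Delta=0$, respectively.

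Put $a_k=(c_a+\gamma_a)/2+(k-1)\Delta$ and $\beta=(c_a-\gamma_a)/2$. Consider a path $\mathbf x=(x_1,\dots,x_T)$ with $n$ adjustments, whose successive positions are $y_0=x_0,y_1,\dots,y_n$. Its adjustment cost and total cost are

$$A(\mathbf x)=\sum_{k=1}^n\big(f+a_k|y_k-y_{k-1}|\big)+\beta(y_n-y_0),\qquad Z(\mathbf x,\theta)=\sum_{t=1}^Tg_t(x_t,\theta)+A(\mathbf x).\tag{2}$$

Let $Z^*(\theta)$ be the minimum of $Z(\cdot,\theta)$ over feasible paths. The *regret* of a policy is $E[Z(\mathbf x,\Theta)-Z^*(\Theta)]$, and $R^*$ is the least regret of any policy. The *cost scale* is

$$\Lambda=T\bar g+\max(-\gamma_a,0)\,(\max X-\min X).$$

From any state, staying put forever costs at most $T\bar g$, and no continuation costs less than $T\bar g-\Lambda$. In particular, $R^*\le\Lambda$.

We count as one operation an arithmetic step, a comparison, a rounding, a random draw, or an evaluation of $g_t$ or of a demand likelihood. The draws and evaluations take polynomial time when demand distributions are given as finite tables.

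**Theorem 1 (Approximation scheme).** *Under Assumption 1, for all $\varepsilon,\delta\in(0,1]$ there is a randomized policy that never makes more than $K$ adjustments and has regret at most*

$$(1+\varepsilon)R^*+\delta\Lambda .$$

*Running the policy over the whole horizon takes $T^{O((P/\varepsilon)\log(P/\varepsilon))}\,(IM/\delta)^{O(1)}$ operations. The implied constants are absolute.*

The guarantee carries over to any more optimistic benchmark, since that adds the same nonnegative constant to both regrets.

To obtain a relative bound, we charge the errors of our approximations to parts of the regret. Fix a path and a type $\theta$. Let $S_p\subseteq X$ consist of

- the positions held in phase $p$, and
- all levels between $y_{k-1}$ and $y_k$, for each adjustment $k>P$ made in phase $p$ after its first period.

In phase $p$, write $\psi(x)=g^p(x,\theta)-\min_{S_p}g^p(\cdot,\theta)$. This function is convex, and it is nonnegative on $S_p$. Define

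$$U=\sum_{t=1}^T\psi(x_t),\qquad H=\sum_{k>P}\big(f+\Delta(k-P)|y_k-y_{k-1}|\big).$$

Thus $U$ is the loss from not holding the path's own best level in each phase. The term $H$ is the extra cost of adjusting more than $P$ times.

**Lemma 1 (Shortcuts and avoidable costs).**

*(i) Suppose that another path holds $y_{k(t)}$ in period $t$, where $k(t)$ is nondecreasing and $k(T)=n$. Then it has at most $n$ adjustments and adjustment cost at most $A(\mathbf x)$.*

*(ii) Every feasible path satisfies $U+H\le Z(\mathbf x,\theta)-Z^*(\theta)$.*

## 4. Capacity Investment with a Review Calendar

### 4.1. When to Review

Number the periods of each phase from 1. Schedule reviews in its periods

$$r_1=1,\qquad r_{j+1}=r_j+1+\lfloor\varepsilon r_j\rfloor,$$

for as long as these fall within the phase. A *calendar policy* adjusts only at reviews.

Now number all reviews of the horizon by $j=1,\dots,N$. Let $w_j$ be the number of periods from review $j$ until the next review, with $w_N=1$. Since $r_{j+1}>(1+\varepsilon)r_j$ and $\varepsilon\le1$, we have

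$$N\le P\big(1+\varepsilon^{-1}\log_2T\big),\qquad w_{j+1}\le2w_j\ \text{ within a phase}.\tag{3}$$

**Proposition 1 (A universal calendar).** *Under Assumption 1, for every policy with regret $R$ there is a calendar policy with regret at most $(1+\varepsilon)R$.*

Because observations do not depend on capacity, the firm can run the original policy in the background and replay its decisions slightly more slowly. Each mistake is prolonged by a factor of at most $1+\varepsilon$ on average, and skipped positions only save adjustment costs. The calendar does not depend on the prior or on the cost parameters.

### 4.2. Keeping Adjustments in Reserve

From here through Section 5, $1/\varepsilon$ is an integer of at least 16. A calendar policy adjusts at most $N$ times, so we replace $K$ by $\min(K,N)$, leaving the benchmark $Z^*$ unchanged. Set

$$L=\lceil2N/K\rceil,\qquad B=2^{L+1}/\varepsilon .$$

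A firm that comes close to a large cap must make many adjustments in quick succession. Merging a few of them is cheap and frees adjustments for later corrections.

**Lemma 2 (Reserve).** *Suppose that $K>16PB$. Every calendar policy with regret $R$ can be converted into a calendar policy with regret at most $(1+\varepsilon)R$ that never makes more than $K-K/(4B)$ adjustments. The new path is a shortcut of the old one in the sense of Lemma 1(i).*

## 5. Capacity Investment with Short Menus

### 5.1. The Menu Problem

We define a restricted problem in which each move requires a *permit*. The $i$th permit, used to move from $z$ to $z'$, is charged

$$f+a_i|z'-z|+\beta(z'-z),$$

even if $z'=z$. At most $K$ permits may be used. A policy for this problem is feasible in the original problem, and its true cost is at most its charged cost.

Let $i_0=K$ if $K\le16PB$, and $i_0=P/\varepsilon$ otherwise. Put

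$$h_i=\max\Big\{\Big\lceil\frac N{\varepsilon i}\Big\rceil,\,4LB\Big\},\quad G_i=\frac{2^{h_i}}{\varepsilon},\quad \sigma_*=\frac{\delta\Lambda}N,\quad \bar s=\Big\lceil\log_2\frac{N(N+2)}\delta\Big\rceil .$$

Roughly, a menu with $G_i$ steps is fine enough for a position that will be held for $h_i$ reviews.

Steps are measured by their effect on cost. Let $\mathrm{TV}^p(x,y;\theta)$ be the sum of $|g^p(v',\theta)-g^p(v,\theta)|$ over neighboring levels $v,v'\in X$ between $x$ and $y$. At review $j$ in phase $p$, with posterior $\pi$, define

$$d_j(x,y)=w_jE_\pi\big[\mathrm{TV}^p(x,y;\Theta)\big]+\Delta|x-y|.\tag{4}$$

This distance is additive along the line.

Besides the posterior, the state is $u=(z,i,s)$. It records the position, the number of permits used, and a scale index $s\in\{0,\dots,\bar s\}$. The initial state is $u_1=(x_0,0,0)$. Table 1 lists the set $\mathcal M_j(\pi,u)$ of available next states.

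**Table 1. The menu at review $j$ in state $(z,i,s)$**

| Choice | When available | Next state |
|---|---|---|
| Stay put | Always | $(z,i,s)$ |
| Exact permit | $i<K$, and either $i<i_0$ or review $j$ opens a phase | $(z',i+1,s)$ for any $z'\in X$ |
| Coarse permit | $i<K$, and no exact permit is available | $(z',i+1,s')$ as described below |

With a coarse permit, the firm picks a direction, an integer $s'$ with $\max(s-1,0)\le s'\le\bar s$, and an integer $\alpha\in\{0,\dots,G_{i+1}\}$. It moves to the first level $z'$ in that direction, counting $z$ itself, for which

$$d_j(z,z')\ge\alpha\,2^{s'}\sigma_*/G_{i+1}.$$

Choices for which no such level exists are unavailable.

Let $\varphi_j(\pi,u,u')$ be $w_jE_\pi[g^p(z',\Theta)]$ plus the permit charge, if any, where $z'$ is the position in $u'$. Let $\Pi$ denote the posterior at the next review. The value-to-go functions satisfy $V_{N+1}=0$ and

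$$V_j(\pi,u)=\min_{u'\in\mathcal M_j(\pi,u)}\big\{\varphi_j(\pi,u,u')+C_j(\pi,u')\big\},\qquad C_j(\pi,u')=E\big[V_{j+1}(\Pi,u')\mid\pi\big].\tag{5}$$

**Proposition 2 (Short menus suffice).** *With $\pi_1$ the prior,*

$$V_1(\pi_1,u_1)-E[Z^*(\Theta)]\le(1+33\varepsilon)R^*+\delta\Lambda/4 .$$

The proof follows a near-optimal policy without ever overshooting its target. A gap that remains for $h_i$ reviews is reduced with an extra permit. Extra permits are rare enough that their effect on the hurdle is a small fraction of $H$. The cost of the gaps is in turn a small fraction of $U+H$, up to the additive tolerance.

### 5.2. Near-Optimal Policy and Performance Evaluation

We estimate (5) by simulation. To sample $\Pi$ given $\pi$, draw a type from $\pi$, draw demands until the next review, and apply Bayes' rule. This sample does not depend on $u$, so it serves all states at once.

**Table 2. The multilevel policy**

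| Step | Description |
|---|---|
| 1 | A call $\hat V_j^m(\pi,\cdot)$ returns a vector indexed by $u$. It returns zero if $m=0$ or $j=N+1$. Otherwise it performs steps 2 and 3. |
| 2 | For each $r=1,\dots,m$, average $16^{m-r}$ independent samples of $\hat V_{j+1}^r(\Pi,\cdot)-\hat V_{j+1}^{r-1}(\Pi,\cdot)$. The two calls in a sample share $\Pi$. Let $\hat C_j^m(\pi,\cdot)$ be the sum of these $m$ averages. |
| 3 | For each $u$, return the minimum in (5) with $\hat C_j^m$ in place of $C_j$. |
| Policy | At review $j$, compute $\hat C_j^{m^*}$ at the current posterior with fresh randomness. Move to a state in the menu that minimizes $\varphi_j+\hat C_j^{m^*}$. |

The accuracy level is $m^*=\lceil\log_2(4N\bar\Gamma/\delta)\rceil$, where

$$\bar\Gamma=\kappa^N\,2^{\bar s}\,b^{\,i_0+P}\prod_{i=1}^Kh_i,\qquad b=\log_2(2M),\tag{6}$$

and $\kappa$ is an absolute constant specified in Section EC.4.

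**Proposition 3 (Solving the menu problem).** *The multilevel policy has expected charged cost at most $V_1(\pi_1,u_1)+\delta\Lambda/2$. It takes $T^{O((P/\varepsilon)\log(P/\varepsilon))}(IM/\delta)^{O(1)}$ operations.*

An individual $h_i$ may be large. However, $\prod_{i\le N}(N/i)\le e^N$, and this keeps the product in (6) polynomial in $T$.

Theorem 1 follows from Propositions 2 and 3, applied with $1/\lceil33/\varepsilon\rceil$ in place of $\varepsilon$.

## 6. Extensions

The additive term can be removed when the uncertainty about demand matters enough. Let $R_0$ be the regret of the best policy that chooses a position in period 1 and never changes it.

**Corollary 1 (A purely relative guarantee).** *Suppose that demand is stationary, $\gamma_a\ge0$ and $R_0>0$. A policy with regret at most $(1+\varepsilon)R^*$ can be run in $T^{O(\varepsilon^{-1}\log(2/\varepsilon))}(IM\Lambda/R_0)^{O(1)}$ operations.*

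Qi et al. end by asking how to compute a capacity strategy efficiently when the product life cycle is not stationary. Theorem 1 covers life cycles with a fixed number of phases. When demand changes in every period, we obtain an additive guarantee.

**Corollary 2 (Life cycles).** *Let costs be given by (1). Suppose that, for each type, demand increases stochastically up to some period and decreases stochastically afterward. The peak may depend on the type. Let $\bar\lambda$ bound all mean demands, and take $\bar g=c_0\max X+c_1\bar\lambda$. For $\eta\in(0,1]$, a policy whose expected cost is within $4\eta\Lambda$ of optimal can be run in $T^{O(\eta^{-2}\log(2/\eta))}(IM)^{O(1)}$ operations.*

This covers, for example, Poisson demand whose mean follows a Bass curve with type-dependent parameters.

## 7. Conclusions

Capacity investment with demand learning and rising hurdles admits an approximation scheme when demand is uncensored and has a fixed number of stationary phases. The scheme approximates the optimal regret within any constant relative error, up to an inverse-polynomial additive term. Two structural facts make this possible. A firm gives up little by fixing its review dates in advance. It also gives up little by choosing frequent adjustments from coarse menus, provided that it never overshoots and keeps a few corrections in reserve.

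Several questions remain. We do not know whether the running time can be polynomial in $1/\varepsilon$ or in the number of phases, or whether the additive term can always be removed. Our menus use the order of the real line, and our calendar uses observations that do not depend on capacity. Multiple resources and censored demand therefore require further ideas.

---

# Supplement: Proofs

## EC.1. The General Model

**Proof of Lemma 1.** (i) Each adjustment of the new path replaces a nonempty run of consecutive old adjustments, and these runs are disjoint. The run replaced by the $m$th new adjustment contains only adjustments numbered $m$ or higher. The claim follows from (2) and the triangle inequality, because $a_k$ is nonnegative and nondecreasing and the final position is unchanged.

(ii) Interpolate $y_0,\dots,y_n$ linearly to a function $y(\tau)$ on $[0,n]$. By the definition of $S_p$, there are $0=\tau_0\le\tau_1\le\dots\le\tau_P=n$ such that $y(\tau_p)$ minimizes $g^p(\cdot,\theta)$ over $S_p$, and each $\tau_p$ is either an integer or greater than $P$.

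Consider the path that holds $y(\tau_p)$ throughout phase $p$. Its operating cost is that of $\mathbf x$ minus $U$.

Suppose that its $m$th adjustment opens phase $p$, so that $m\le P$. The numbers $\tau_1,\dots,\tau_{p-1}$ take at least $m-1$ distinct positive values, each an integer or greater than $P$. Hence $\tau_{p-1}\ge m-1$, and in the same way $\tau_p\ge m$. The path therefore has at most $\min(n,P)$ adjustments and is feasible.

Moreover, every segment $(k-1,k)$ that meets $(\tau_{p-1},\tau_p)$ has $k\ge m$, so $a_m\le a_{\min(k,P)}$. By the triangle inequality, the path's adjustment cost is at most

$$f\min(n,P)+\sum_{k=1}^na_{\min(k,P)}|y_k-y_{k-1}|+\beta(y_n-y_0)=A(\mathbf x)-H .$$

Thus $Z^*(\theta)\le Z(\mathbf x,\theta)-U-H$. ∎

## EC.2. Review Calendars

**Proof of Proposition 1.** Consider a phase of length $T_p$, and number its periods and reviews locally. For its last review, set $r_{j+1}=T_p+1$. Then $w_j=r_{j+1}-r_j$ and $r_{j+1}-1\le(1+\varepsilon)r_j$ for every $j$.

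Run the original policy in the background. At review $j$, draw $\omega_j$ independently and uniformly from

$$\Big[\frac{r_j-1}{1+\varepsilon},\ \frac{r_{j+1}-1}{1+\varepsilon}\Big).$$

Hold $x_{\lfloor\omega_j\rfloor+1}$ until the next review. Since $\omega_j<r_j$, this position is already known.

The copied periods are nondecreasing, and in the last phase the new policy copies $x_T$. By Lemma 1(i), it is feasible and pays no more for adjustments.

Condition on the type and the original path. Since $\psi(x_t)\ge0$,

$$E\sum_jw_j\psi(x_{\lfloor\omega_j\rfloor+1})=(1+\varepsilon)\int_0^{T_p/(1+\varepsilon)}\psi(x_{\lfloor\omega\rfloor+1})\,d\omega\le(1+\varepsilon)\sum_{t=1}^{T_p}\psi(x_t).$$

Also $\sum_jw_j=T_p$, so the constant subtracted in $\psi$ cancels when we compare the two policies. Summing over phases, the expected operating cost rises by at most $\varepsilon E[U]$. This is at most $\varepsilon R$ by Lemma 1(ii). ∎

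For a calendar policy, we write $x_{(j)}$ for the position chosen at review $j$. Then $U=\sum_jw_j\psi(x_{(j)})$.

**Proof of Lemma 2.** Call an adjustment *inner* if its review does not open a phase. Call adjustment $k+1$ *quick* if adjustment $k$ is inner and the two lie in the same phase, at most $L$ reviews apart. Let $\nu_k$ count the quick adjustments among the first $k$.

Draw $\xi$ independently and uniformly from $\{0,\dots,B-1\}$. *Mark* adjustment $k$ if it is inner and $\nu_k\equiv\xi\pmod B$.

The new policy copies the old one but postpones each marked adjustment $k$. It holds $y_{k-1}$ until $L$ reviews have passed, adjustment $k+1$ occurs, or a phase opens, whichever comes first. This rule uses only current information. Review $N$ opens a phase, so the new path ends at $y_n$ and is a shortcut.

*Number of adjustments.* If $k$ is marked and $k+1$ is quick, then $k+1$ is unmarked and the position $y_k$ is skipped. As $k+1$ ranges over the quick adjustments, $\nu_k$ takes each of the values $0,\dots,\nu_n-1$. At least $\lfloor\nu_n/B\rfloor$ positions are therefore skipped.

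An adjustment that is not quick falls into one of three classes:

- It is the first in its phase. There are at most $P$ of these.
- Its predecessor is not inner. There are at most $P$ of these.
- It comes more than $L$ reviews after its predecessor. There are at most $N/L\le K/2$ of these.

Hence $\nu_n\ge n-K/2-2P$. The number of new adjustments is at most

$$n-\frac{n-K/2-2P}B+1\le K-\frac K{2B}+\frac{2P}B+1\le K-\frac K{4B},$$

where we used $n\le K$ and $K/(4B)>4P$.

*Cost.* Suppose that an adjustment at review $j$ is marked. By (3), the postponement lasts at most $2^{L+1}w_{j-1}$ periods. Each of these periods costs at most $\psi(x_{(j-1)})$ more than before. Given the type and the old path, each adjustment is marked with probability at most $1/B$. The expected extra operating cost is therefore at most $(2^{L+1}/B)E[U]\le\varepsilon R$. Adjustment costs do not rise, by Lemma 1(i). ∎

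## EC.3. Short Menus

**Proof of Proposition 2.** Take an optimal calendar policy, obtained by backward induction. Its regret is at most $(1+\varepsilon)R^*$. If $K\le16PB$, all permits are exact, so this policy is available in the menu problem and we are done. Assume from now on that $K>16PB$, so that $i_0=P/\varepsilon$.

The optimal calendar policy satisfies $\Delta|y_k-y_{k-1}|\le\Lambda$ for $k\ge2$. Otherwise its remaining cost at that adjustment would exceed $T\bar g$, and staying put forever would be better. Consequently,

$$\Delta|y_k-y_{k'}|\le N\Lambda\qquad\text{for all }k,k'\ge1.\tag{7}$$

Apply Lemma 2 and call the result the *reference policy*. It inherits (7), and its regret $R_1$ is at most $(1+\varepsilon)^2R^*$. Below, $\mathbf x,n,S_p,\psi,U,H$ refer to the reference policy. Its random number $\xi$ is independent of the type and the demands, so conditioning on $\xi$ does not change any posterior.

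**Step 1: Issuing permits.** Issue a permit whenever the reference policy adjusts. Once $i\ge i_0$ permits have been issued, also issue the next one if a phase opens or if $h_i$ reviews have passed since permit $i$. At most one permit is issued per review. Call a permit *idle* if the reference policy does not adjust at that review.

Let $n'$ be the number of permits and $j_i$ the review of permit $i$. Let $v_i=x_{(j_i)}$ be its *target*, with $v_0=x_0$. Permits are exact or coarse as prescribed by Table 1. The last permit is exact, because either $n'\le i_0$ or it is issued at review $N$.

Consider the first $i\ge i_0$ permits. At most $P$ of them are idle because a phase opens. Every other idle permit ends a separate stretch of at least $\max\{N/(\varepsilon i),4LB\}$ reviews. The number of idle permits among the first $i$ is thus at most

$$P+\min\{\varepsilon i,\ N/(4LB)\}.\tag{8}$$

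Since $P<K/(16B)$ and $N/(4LB)\le K/(8B)$, Lemma 2 gives $n'\le K$.

Since $P=\varepsilon i_0$, the bound (8) is also at most $2\varepsilon i$. Suppose that $k$ of the first $i\ge i_0$ permits are not idle. Then $k\ge i_0$ and $k\ge(1-2\varepsilon)i$, so

$$i-k\le\frac{2\varepsilon k}{1-2\varepsilon}\le\frac{2\varepsilon(k-P)}{(1-2\varepsilon)(1-\varepsilon)}\le3\varepsilon(k-P).$$

Apply this to each adjustment $k>i_0$ to bound its additional unit cost $a_i-a_k=\Delta(i-k)$. If $n'>n$, apply it also with $(i,k)=(n',n)$ to bound the additional fixed costs. We obtain

$$\sum_{i=1}^{n'}\big(f+a_i|v_i-v_{i-1}|\big)+\beta(v_{n'}-v_0)\le A(\mathbf x)+3\varepsilon H.\tag{9}$$

**Step 2: A menu policy.** We define positions $z_i$, starting from $z_0=x_0$. At an exact permit, set $z_i=v_i$.

At a coarse permit $i$, let $\rho_i=d_{j_i}(z_{i-1},v_i)$ and let $s$ be the current scale index. Choose the least integer $s'\ge\max(s-1,0)$ for which $\sigma_i:=2^{s'}\sigma_*\ge\rho_i$. Move toward $v_i$ with $\alpha=\lfloor G_i\rho_i/\sigma_i\rfloor$. The level $v_i$ satisfies the inequality that defines the move, and $d_{j_i}$ is additive. Therefore

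$$z_i\text{ lies between }z_{i-1}\text{ and }v_i,\qquad d_{j_i}(z_i,v_i)\le\sigma_i/G_i.\tag{10}$$

We check that $s'\le\bar s$. Let $i'$ be the last exact permit before $i$. Then $i'\ge i_0$. Every later opening of a phase carries an exact permit, so permits $i',\dots,i$ lie in one phase $p$.

By induction on (10), $z_{i-1}$ lies between the least and the greatest of $v_{i'},\dots,v_i$. The adjustments at permits $i'+1,\dots,i$ are numbered above $P$ and do not open the phase. Hence

$$\text{every level between }z_{i-1}\text{ and }v_i\text{ belongs to }S_p.\tag{11}$$

A convex function with values in $[0,\bar g]$ has variation at most $2\bar g$. Together with (7), this gives $\rho_i\le2T\bar g+N\Lambda\le2^{\bar s}\sigma_*$. The policy is therefore admissible in the menu problem.

**Step 3: The cost of the gaps.** For a coarse permit $i$ in phase $p$, let $W_i$ be the number of periods until the next permit. Define

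$$Y_i=W_i\,|g^p(z_i,\Theta)-g^p(v_i,\Theta)|+\Delta|z_i-v_i|.$$

Put $Y_i=0$ for exact permits and $Y=\sum_iY_i$. In this step, sums of $\sigma_i$ and $\rho_i$ run over coarse permits.

The $W_i$ periods lie in one phase and span at most $h_i$ reviews, so $W_i\le2^{h_i}w_{j_i}$ by (3). The quantities $z_i,v_i,\sigma_i$ are known at review $j_i$. By (4) and (10), the conditional expectation of $Y_i$ at that review is at most $2^{h_i}d_{j_i}(z_i,v_i)\le\varepsilon\sigma_i$. Thus

$$E[Y]\le\varepsilon\,E\sum_i\sigma_i.\tag{12}$$

By the choice of $s'$, each $\sigma_i$ is at most the largest of $\sigma_*$, $2\rho_i$, and half the scale of the preceding coarse permit, if there is one. Summing gives $\sum\sigma_i\le N\sigma_*+2\sum\rho_i+\frac12\sum\sigma_i$. That is,

$$\sum_i\sigma_i\le2\delta\Lambda+4\sum_i\rho_i.\tag{13}$$

Next fix a coarse permit $i$ and write $j=j_i$. By (11), $\psi$ is convex and nonnegative on the levels between $z_{i-1}$ and $v_i$. Its variation there is at most the sum of its two endpoint values. Since $v_i=x_{(j)}$ and $v_{i-1}=x_{(j-1)}$,

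$$\mathrm{TV}^p(z_{i-1},v_i;\Theta)\le\psi(x_{(j)})+\psi(x_{(j-1)})+|g^p(z_{i-1},\Theta)-g^p(v_{i-1},\Theta)|.$$

We have $w_j\le2w_{j-1}$. The last term vanishes if permit $i-1$ is exact, and otherwise $w_{j-1}\le W_{i-1}$. It follows that

$$w_j\mathrm{TV}^p(z_{i-1},v_i;\Theta)+\Delta|z_{i-1}-v_i|\le w_j\psi(x_{(j)})+2w_{j-1}\psi(x_{(j-1)})+\Delta|v_i-v_{i-1}|+2Y_{i-1}.$$

The conditional expectation of the left side at review $j$ is $\rho_i$. Distinct permits have distinct reviews, and all adjustments at coarse permits are numbered above $P$. Summing and using Lemma 1(ii),

$$E\sum_i\rho_i\le E[3U+H+2Y]\le3R_1+2E[Y].\tag{14}$$

Combining (12)–(14) gives $E[Y]\le\varepsilon(2\delta\Lambda+12R_1+8E[Y])$. Since $Y$ is bounded and $\varepsilon\le1/16$,

$$E[Y]\le24\varepsilon R_1+\delta\Lambda/4.\tag{15}$$

**Step 4: Total cost.** Put $e_i=|z_i-v_i|$, so that $e_0=e_{n'}=0$. Because $z_i$ lies between $z_{i-1}$ and $v_i$,

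$$|z_i-z_{i-1}|=|v_i-z_{i-1}|-e_i\le|v_i-v_{i-1}|+e_{i-1}-e_i .$$

Summation by parts gives $\sum_ia_i(e_{i-1}-e_i)=\Delta\sum_ie_i$. By (9), the menu policy's permit charges are at most $A(\mathbf x)+3\varepsilon H+\Delta\sum_ie_i$.

Its operating cost exceeds that of the reference policy by at most $Y-\Delta\sum_ie_i$. Its charged cost is therefore at most $Z(\mathbf x,\Theta)+3\varepsilon H+Y$. Randomization cannot improve on the value in (5), so (15) yields

$$V_1(\pi_1,u_1)-E[Z^*(\Theta)]\le(1+27\varepsilon)(1+\varepsilon)^2R^*+\delta\Lambda/4\le(1+33\varepsilon)R^*+\delta\Lambda/4 .\qquad∎$$

## EC.4. The Multilevel Policy

We use the sub-Gaussian norm $\|\zeta\|=\inf\{t>0:E\exp(\zeta^2/t^2)\le2\}$ and three facts about it.

(a) Jensen's inequality gives $E|\zeta|\le\|\zeta\|$ and $\|E\zeta\|\le\|\zeta\|$. A constant $c$ has norm at most $2|c|$. A norm bound that holds conditionally on every value of another variable also holds unconditionally.

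(b) There is an absolute constant $\kappa_0$ such that independent variables satisfy $\|\sum_r(\zeta_r-E\zeta_r)\|^2\le\kappa_0^2\sum_r\|\zeta_r\|^2$ (Vershynin 2018, Proposition 2.6.1 and Lemma 2.6.8).

(c) Any $q$ variables satisfy $\|\max_r|\zeta_r|\|\le\sqrt{\log_2(2q)}\,\max_r\|\zeta_r\|$. Indeed, put $t=\max_r\|\zeta_r\|$ and $\chi=\log_2(2q)$. Jensen's inequality gives $E\exp(\max_r\zeta_r^2/(\chi t^2))\le(2q)^{1/\chi}=2$.

Set $\kappa=5(1+6\kappa_0)$.

**Proof of Proposition 3.**

**Step 1: Estimation error.** Let $p_j$ count the reviews among $j,\dots,N$ that open a phase. For $u=(z,i,s)$, define

$$\Gamma_j(u)=\kappa^{N+1-j}\,2^{\bar s-s}\,b^{(i_0-i)^++p_j}\prod_{i<i'\le K}h_{i'}\ \le\ \bar\Gamma .$$

We prove by backward induction on $j$ that, for all $m,\pi,u$,

$$\|\hat V_j^m(\pi,u)-V_j(\pi,u)\|\le2^{-m}\Lambda\Gamma_j(u).\tag{16}$$

This is immediate for $j=N+1$. For $j\le N$ and $m=0$, it follows from $|V_j|\le\Lambda$ and $\Gamma_j\ge\kappa\ge2$.

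Let $m\ge1$. Fix $u'$ and write $\Gamma'=\Lambda\Gamma_{j+1}(u')$. The expectations in Table 2 telescope, so $E\hat C_j^m(\pi,u')=E\hat V_{j+1}^m(\Pi,u')$. By (a) and the induction hypothesis, the bias of $\hat C_j^m(\pi,u')$ has norm at most $2^{-m}\Gamma'$.

Each sampled difference at level $r$ has norm at most $3\cdot2^{-r}\Gamma'$. By (b), the centered average at that level has norm at most $3\kappa_04^{-(m-r)}2^{-r}\Gamma'$. Summing over $r$ and adding the bias,

$$\|\hat C_j^m(\pi,u')-C_j(\pi,u')\|\le(1+6\kappa_0)2^{-m}\Gamma'=\frac\kappa5\,2^{-m}\Lambda\Gamma_{j+1}(u').\tag{17}$$

Split the menu into groups and apply (c) and (17) to each. We measure the norm of each group's largest error in units of $2^{-m}\Lambda\Gamma_j(u)/5$.

- Staying put has $\Gamma_{j+1}(u)\le\Gamma_j(u)/\kappa$. It contributes at most one unit.
- The exact permits give $M$ states, each with $\Gamma_{j+1}(u')\le\Gamma_j(u)/(\kappa b)$. The factor in (c) is $\sqrt b\le b$, so they contribute at most one unit.
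- The coarse permits with a given $s'$ give at most $4G_{i+1}$ states, each with $\Gamma_{j+1}(u')\le2^{s-s'}\Gamma_j(u)/(\kappa h_{i+1})$. Since $h_{i+1}\ge1/\varepsilon\ge16$, the factor in (c) is at most $\sqrt{3h_{i+1}}\le h_{i+1}$. They contribute at most $2^{s-s'}$ units. The sum over $s'\ge s-1$ is at most four units.

A menu never contains both exact and coarse permits, so the total is at most five units:

$$\Big\|\max_{u'\in\mathcal M_j(\pi,u)}|\hat C_j^m(\pi,u')-C_j(\pi,u')|\Big\|\le2^{-m}\Lambda\Gamma_j(u).\tag{18}$$

The error of a minimum is at most the largest error of its terms. This proves (16).

**Step 2: Performance.** At each review, the true value of $\varphi_j+C_j$ at the chosen state exceeds $V_j$ by at most twice the maximum in (18). The expected charged cost minus $V_1(\pi_1,u_1)$ is the sum of the expectations of these excesses. By (a), it is at most $2N2^{-m^*}\Lambda\bar\Gamma\le\delta\Lambda/2$.

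**Step 3: The size of $\bar\Gamma$.** We have $LK\le3N$, $4LB\le(8/\varepsilon)4^L$ and $N!\ge(N/e)^N$. Therefore

$$\prod_{i=1}^Kh_i\le(4LB)^K\prod_{i=1}^N\frac{2N}{\varepsilon i}\le(8/\varepsilon)^N\,4^{3N}\,(2e/\varepsilon)^N .$$

The inequality $b^q\le q!\,e^b$ gives $b^{i_0+P}\le i_0!\,P!\,(2M)^3$. There are two cases for $i_0$:

- If $i_0=P/\varepsilon$, then $i_0!\le(P/\varepsilon)^{P/\varepsilon}$.
- If $i_0=K\le16PB=(32P/\varepsilon)2^L$, then $i_0!\le K^K\le(32P/\varepsilon)^N2^{3N}$.

Finally, $2^{\bar s}\le2N(N+2)/\delta$. By (3) and (6),

$$\bar\Gamma\le(P/\varepsilon)^{O(N+P/\varepsilon)}\,M^3/\delta=T^{O((P/\varepsilon)\log(P/\varepsilon))}\,M^3/\delta .\tag{19}$$

**Step 4: Running time.** Evaluating $\hat V_j^m$ generates at most $5^{N+1-j}32^m$ calls in total. This follows by backward induction from

$$1+\sum_{r=1}^m16^{m-r}\cdot2\cdot5^{N-j}32^r\le1+4\cdot5^{N-j}32^m\le5^{N+1-j}32^m .$$

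The whole policy thus makes at most $N5^N(8N\bar\Gamma/\delta)^5$ calls.

Each call accounts for at most one simulated block of demands, one Bayesian update, and one minimization for each of the $M(K+1)(\bar s+1)$ states.

The menus can be listed without enumerating $\alpha$. The level $z$ is always offered. For $z'\ne z$, let $z''$ be its neighbor on the side of $z$. Then $z'$ is offered at scale $\sigma$ exactly when a multiple of $\sigma/G_{i+1}$ in $[0,\sigma]$ lies in $(d_j(z,z''),d_j(z,z')]$. One rounding decides this. When coarse permits occur, we have $L\le B\le N$, so $G_i$ has polynomially many digits.

Each call therefore takes a number of operations polynomial in $T,I,M,1/\varepsilon$ and $\log(1/\delta)$. With (19), this gives the stated bound. ∎

## EC.5. Extensions

**Proof of Corollary 1.** Let $Z_0(x,\theta)$ be the total cost of the path that holds $x$ in every period. Since $c_a,\gamma_a\ge0$, all adjustments have nonnegative cost. Truncating a path at period $t$ and applying Lemma 1(i) shows that moving directly to $x_t$ costs at most $A(\mathbf x)$. By stationarity,

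$$Z(\mathbf x,\theta)\ge\frac1T\sum_{t=1}^TZ_0(x_t,\theta).$$

Hence $Z^*(\theta)=\min_xZ_0(x,\theta)$, and $R_0$ can be computed directly.

Subtract $Z^*(\theta)$ from both sides. Every term on the right is then nonnegative, so we may keep only $t=1$. Since $x_1$ is independent of $\Theta$, taking expectations gives $R^*\ge R_0/T$.

Now apply Theorem 1 with $P=2$, accuracy $\varepsilon/2$, and $\delta=\varepsilon R_0/(2T\Lambda)$. ∎

**Proof of Corollary 2.** Let $\lambda_t(\theta)$ be the mean of $D_{t+l}$ under type $\theta$. We have $E(D-x)^+=\int_x^\infty\Pr(D>y)\,dy$, and consecutive demands are stochastically ordered. Therefore

$$q_t:=E\max_{x\in X}|g_{t+1}(x,\Theta)-g_t(x,\Theta)|\le c_1E|\lambda_{t+1}(\Theta)-\lambda_t(\Theta)|.$$

Each sequence of means rises and then falls, so $\sum_{t<T}q_t\le2c_1\bar\lambda\le2\bar g$.

Group the periods $t$ according to the value of $\lfloor\sum_{t'<t}q_{t'}/(\eta\bar g)\rfloor$, and make period $T$ a group of its own. This gives $P\le2/\eta+2$ phases. Replace each $g_t$ by the cost function of the first period of its phase, leaving the observations unchanged.

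The modified problem satisfies Assumption 1. The expected cost of every policy changes by at most $T\eta\bar g\le\eta\Lambda$.

Apply Theorem 1 to the modified problem with $\varepsilon=\delta=\eta$. Its optimal regret is at most $\Lambda$, so the resulting policy is within $2\eta\Lambda$ of optimal there. It is therefore within $4\eta\Lambda$ of optimal in the original problem. ∎
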